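\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\Tl}{T_{\mathrm{lb}}}
\newcommand{\Tu}{T_{\mathrm{ub}}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Decentralized Coded Caching with Shared Caches and Fewer Files than Users: Exact and Near-Exact Limits with Uncoded Prefetching}
\author{Claude}
\date{Autonomous unpublished manuscript}
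\maketitle

\begin{abstract}
A server with $N$ large files serves $K$ users through $\Lambda$ shared caches, each of which independently stores a random fraction $q$ of every file. Peter and Rajan found the optimal worst-case delivery time of this network when the demands can all be distinct, which requires $N\geq K$. We treat every $N$ and every user-to-cache association profile, and determine the optimal worst-case delivery time under decentralized uncoded prefetching to within a factor of $1.016$. We determine it exactly whenever $N$ equals the number of users at the $m$ most populated caches for some $m$, and in two further ranges of $N$, one of which contains $N\geq K$. In particular, if each cache serves $L$ users, $L$ divides $N$, and $N\leq K$, the optimum is $L\frac{1-q}{q}\big(1-(1-q)^{N/L}\big)$. The delivery scheme splits each cache into virtual users and precodes each file according to the demands. We also prove a converse that goes beyond the acyclic index coding bound. For uniformly random placement and $L$ users per cache, it shows that the acyclic bound is tight for all $\Lambda$ if and only if $N\leq 2L$ or $L$ divides $N$.
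\end{abstract}

\section{Introduction}
\label{section:intro}

Caching moves part of a network's traffic from busy periods to idle ones. Memories close to the users are filled in a \textit{placement phase}, before the requests are known, and the server supplies whatever is missing in a \textit{delivery phase}. Maddah-Ali and Niesen showed that coded delivery lets one transmission serve many users \cite{man}, and that most of this gain survives when the caches are filled independently at random \cite{mandec}.

In a shared cache network, several users read from the same cache \cite{pue}. Suppose that there are $N$ files, that cache $i\in\{1,\ldots,\Lambda\}$ serves $\cL_i$ of the $K$ users with $\cL_1\geq\cdots\geq\cL_\Lambda$, and that each cache stores a random fraction $M/N$ of every file. The main theorem of Peter and Rajan \cite[Theorem 1]{pr} gives the optimal worst-case delivery time as an expression that simplifies to
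\begin{equation}
\sum_{i=1}^{\Lambda}\cL_i\left(1-\frac{M}{N}\right)^{i}.
\label{eq:pr}
\end{equation}
Its converse uses $K$ distinct requests, and so needs $N\geq K$. When $N<K$, requests must repeat, and the sets of files wanted at different caches can overlap in an arbitrary pattern. This work deals with all such patterns.

\subsection{Related Work}
For one user per cache, Yu, Maddah-Ali and Avestimehr \cite{yma} found the exact delivery time under uncoded prefetching for all $N$ and $K$, in both the centralized and the decentralized setting. Earlier, Wan, Tuninetti and Piantanida had applied the acyclic index coding bound to caching \cite{wtp} and proposed a two-step delivery for repeated demands \cite{wtp2}. For shared caches, the exact results in \cite{pue} (centralized) and \cite{pr} (decentralized) concern $N\geq K$.

A shared cache is equivalent to a user with several requests. For that problem, constant-factor approximations of the optimum over all placements, including coded ones, are given in \cite{ji,st,lu}. The usual treatment of repeated demands is to serve one request per cache in each round and to run the scheme of \cite{yma} within the round. This is done in \cite{wu}, \cite{karat} and \cite[Theorem 3]{pr}. Wan, Tuninetti, Ji and Caire \cite{corr} showed that such rounds can be suboptimal. Their scheme is optimal for certain symmetric overlap patterns, and it settles the cases left open in \cite{wu} for up to four users with two requests each, at one memory point of the centralized placement. We know of no earlier exact worst-case result for $N<K$ that allows several users per cache together with arbitrary numbers of caches and arbitrary memory size.

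Our scheme uses the code of \cite{yma} as a component. Virtual users are a standard device in demand-private caching \cite{wc}. In particular, \cite{lu} represents a user with $L$ requests by $L$ virtual users of that code and stores the union of their caches. The new step here is that a cache holds \textit{less} than this union. It recovers the rest during decoding, and a precoder turns the recovered symbols into useful data. The construction was suggested by an analogy with minimum-bandwidth codes for repairing several storage nodes at once \cite{sh,rkv,zw}, although no result on those codes is used.

\subsection{Contributions}
All the results concern the worst-case delivery time for large files under decentralized uncoded placement.
\begin{itemize}
\item A linear delivery scheme is given for every profile and every demand. It is optimal in the worst case whenever $N=\cL_1+\cdots+\cL_m$ for some $m$. (Sections \ref{section:scheme} and \ref{section:converse}).
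\item The optimum is also found for $N\leq\cL_1+\cL_2$ and for $N\geq K-\cL_\Lambda$. In all the remaining cases it is determined to within $1.6\%$. (Section \ref{subsec:ranges} and Appendix).
\item For uniformly random placement, $L$ users per cache and sufficiently many caches, the acyclic bound is shown to be unachievable whenever $N>2L$ and $L$ does not divide $N$. For $N\geq 3L$ and $\Lambda\to\infty$, our bounds agree to first order in $M$. (Section \ref{subsec:strict}).
\end{itemize}

\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$, and $\binom{n}{k}=0$ when $k>n$. The subfile $W^n_{\cS}$ consists of the bits of file $W^n$ that are stored in the caches of $\cS\subseteq[\Lambda]$ and in no other cache. Throughout, $\mathbb{F}$ is a fixed field with $2^\nu>\Lambda$ elements, and
\begin{equation*}
q\triangleq M/N,\qquad p\triangleq 1-q,\qquad 0<M<N.
\end{equation*}

\subsection{Paper Outline}
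Section \ref{section:model} fixes the model and Section \ref{section:prelim} collects two known tools. The results are stated in Section \ref{section:main}. Achievability is proved in Section \ref{section:scheme} and the lower bounds in Section \ref{section:converse}. Section \ref{section:ex} contains examples and comparisons.

\section{System Model}
\label{section:model}

The network is that of \cite{pr}. The server holds independent files $W^1,\ldots,W^N$, each uniform on $\{0,1\}^F$, and reaches $K$ users over an error-free broadcast link. There are $\Lambda$ caches of $MF$ bits each.

\noindent\textit{a) Placement phase:} In a \textit{decentralized uncoded placement}, every cache draws a set of at most $MF$ bit positions of the library and stores those bits. As in \cite{yma}, the sets are independent, identically distributed, and independent of the file contents. The \textit{uniformly random placement} of \cite{mandec,pr} draws $\lfloor qF\rfloor$ positions of each file uniformly at random. The drawn positions are known to all parties during delivery.

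\noindent\textit{b) User-to-cache association phase:} Each user is attached to one cache. Caches without users play no role and are discarded, so the profile $\cL=(\cL_1,\ldots,\cL_\Lambda)$ satisfies $\cL_1\geq\cdots\geq\cL_\Lambda\geq1$. We put $\cL_{\Lambda+1}=0$, $K_0=0$ and $K_i=\cL_1+\cdots+\cL_i$, so that $K_\Lambda=K$.

\noindent\textit{c) Delivery phase:} Each user requests one file. Let $\cD_\lambda\subseteq[N]$ be the set of files requested at cache $\lambda$, so $|\cD_\lambda|\leq\cL_\lambda$. The server broadcasts a message $X$, which may be any function of the library, the drawn positions and the demands. All files in $\cD_\lambda$ must be recovered from $X$ and the content of cache $\lambda$. For brevity, we say that the cache decodes them.

\noindent\textit{Performance measure:} A delivery time $T$ is achievable if, for every demand, messages of at most $TF$ bits give an error probability that tends to zero as $F\to\infty$. The probability is over the files and the placement. The infimum of the achievable times under the uniformly random placement is denoted by $T_D^*(\cL)$.

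\section{Preliminaries}
\label{section:prelim}

The two facts below are known. We include short proofs of the forms that we need.

\subsection{Redundancy Among Multicast Messages}
Let $\cV$ be a set of $V$ users. Some of them are \textit{active}, and an active user $v$ wants a packet $\pi(v)\in[P]$. Assume that every packet is wanted by some user. Fix $b\in[V]$, and take a symbol $w_{n,\cA}\in\mathbb{F}$ for each $n\in[P]$ and each $\cA\subseteq\cV$ of size $b-1$. The multicast messages of \cite{man} are
\begin{equation}
X_{\cB}=\sum_{v\in\cB,\ v\text{ active}}w_{\pi(v),\,\cB\setminus\{v\}},\qquad \cB\subseteq\cV,\ |\cB|=b.
\label{eq:X}
\end{equation}

\begin{lem}[Yu, Maddah-Ali and Avestimehr \cite{yma}]
\label{lem:yma}
The vector $(X_{\cB})_{\cB}$ lies in a subspace of dimension $\binom{V}{b}-\binom{V-P}{b}$ that does not depend on the symbols $w_{n,\cA}$.
\end{lem}

\begin{proof}
Work in the commutative algebra $\mathbb{F}[e_v:v\in\cV]/(e_v^2:v\in\cV)$, with basis $e_{\cA}=\prod_{v\in\cA}e_v$. Put $\xi_n=\sum_{v:\pi(v)=n}e_v$. Then
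\begin{equation*}
\sum_{\cB}X_{\cB}e_{\cB}=\sum_{n=1}^{P}\xi_n\sum_{\cA}w_{n,\cA}e_{\cA}
\end{equation*}
belongs to the degree-$b$ part of the ideal $(\xi_1,\ldots,\xi_P)$. Choose a user $v_n$ with $\pi(v_n)=n$ for each $n$. In characteristic two, $\xi_n^2=0$. Hence sending each $e_{v_n}$ to $\xi_n$ and fixing the other generators defines a degree-preserving automorphism. The dimension in question is therefore the number of $b$-subsets of $\cV$ that meet $\{v_1,\ldots,v_P\}$.
\end{proof}

\subsection{Matrices with Prescribed Zeros}
The next argument is standard in network coding \cite{km}.

\begin{lem}
\label{lem:generic}
Consider a matrix in which some entries are fixed to zero and the others are free. Let at most $\Lambda$ square submatrices be given, each having a perfect matching of rows to columns through free entries. Then the free entries can be chosen in $\mathbb{F}$ so that all these submatrices are invertible.
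\end{lem}

\begin{proof}
Regard the free entries as distinct indeterminates. Each determinant is a nonzero polynomial of degree at most one in each of them. The product has degree at most $\Lambda<|\mathbb{F}|$ in each indeterminate, so it does not vanish at every point.
\end{proof}

The case without prescribed zeros gives \textit{plain multicast}: if each of at most $\Lambda$ receivers lacks at most $k$ symbols of a list, then $k$ linear combinations let all of them recover the list.

\section{Main Result}
\label{section:main}

Let $\ell_i=\min\{N,K_i\}-\min\{N,K_{i-1}\}$. This is the number of files that cache $i$ receives when distinct files are handed out to the users, cache by cache, until the files or the users run out. Define the \textit{acyclic bound}
\begin{equation}
\Tl(\cL)\triangleq\sum_{i=1}^{\Lambda}\ell_i\,p^i.
\label{eq:lb}
\end{equation}
When $N<K$, there is a unique way to write
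\begin{equation*}
N=K_m+\theta\cL_{m+1},\qquad 0\leq m<\Lambda,\quad 0\leq\theta<1.
\end{equation*}
In this case $\Tl(\cL)=\sum_{i=1}^m\cL_ip^i+\theta\cL_{m+1}p^{m+1}$, and we define
\begin{equation}
\Tu(\cL)\triangleq\sum_{i=1}^{m}\cL_i\,p^i+\frac{1-p^{\theta}}{1-p}\,\cL_{m+1}\,p^{m+1}.
\label{eq:ub}
\end{equation}

\begin{thm}
\label{thm1}
Consider a shared cache network with any number $N$ of files, any profile $\cL$, and caches of size $M\in(0,N)$.
\begin{enumerate}
\item No decentralized uncoded placement achieves a delivery time below $\Tl(\cL)$.
\item If $N<K$, then $T_D^*(\cL)\leq\Tu(\cL)$.
\item The equality $T_D^*(\cL)=\Tl(\cL)$ holds in each of the following cases:
\begin{equation*}
\text{(a) } N=\cL_1+\cdots+\cL_m\text{ for some }m;\qquad
\text{(b) } N\leq\cL_1+\cL_2;\qquad
\text{(c) } N\geq K-\cL_\Lambda.
\end{equation*}
\item In every other case $N<K$, $m\geq2$, and
\begin{equation}
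1\leq\frac{T_D^*(\cL)}{\Tl(\cL)}\leq\frac{\Tu(\cL)}{\Tl(\cL)}\leq1+\frac{1}{4e\,m(m+1)}<1.016.
\label{eq:gap}
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
Part 1 is proved in Section \ref{subsec:acyclic}, and part 2 in Sections \ref{subsec:place}--\ref{subsec:time}. Cases (b) and (c) are treated in Section \ref{subsec:ranges}. Case (a) is part 2 with $\theta=0$ if $N<K$, and is contained in (c) if $N=K$. The estimate \eqref{eq:gap} is derived in the Appendix.
\end{proof}

\begin{rem}
For $N\geq K$, case (c) gives \eqref{eq:pr}, which is \cite[Theorem 1]{pr}. For every $N<K$, the time $\Tu(\cL)$ is strictly smaller than \eqref{eq:pr}. If every cache has one user, then (a) and (c) cover all $N$ and give the decentralized worst-case result of \cite{yma}. If $\Lambda\leq3$, then (b) and (c) cover all $N$ and all profiles.
\end{rem}

\begin{cor}
\label{cor:unif}
Let $\cL_{unif.}=(L,\ldots,L)$ and $N\leq K$. Then
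\begin{equation}
T_D^*(\cL_{unif.})\leq L\left(\frac{N-M}{M}\right)\left[1-\left(1-\frac{M}{N}\right)^{N/L}\right],
\label{eq:unif}
\end{equation}
with equality whenever $L$ divides $N$.
\end{cor}

\begin{proof}
Sum the geometric series in \eqref{eq:ub}, or in \eqref{eq:lb} if $N=K$.
\end{proof}

The gap in \eqref{eq:gap} is small, so one might expect $\Tl$ to be the exact answer for every $N$. The next theorem shows that it is not, even if nonlinear delivery is allowed.

\begin{thm}
\label{thm2}
Fix $L$, $N$ and $M\in(0,N)$, where $N=(m+\theta)L$ with an integer $m\geq2$ and $0<\theta<1$. Under the uniformly random placement, let $T_\infty=\liminf_{\Lambda\to\infty}T_D^*(\cL_{unif.})$. Then
\begin{equation}
T_\infty\geq L\sum_{i=1}^{m}p^i+\frac{\theta L\,p^{m+1}}{1-\kappa q},\qquad
\kappa=\begin{cases}\dfrac{1-\theta}{3-\theta},&m=2,\\[2ex]\dfrac{1-\theta}{2},&m\geq3.\end{cases}
\label{eq:strict}
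\end{equation}
\end{thm}

\begin{proof}
See Section \ref{subsec:strict}.
\end{proof}

\begin{cor}
\label{cor:iff}
Consider the uniformly random placement with $L$ users per cache. For each fixed $M\in(0,N)$, the equality $T_D^*(\cL_{unif.})=\Tl(\cL_{unif.})$ holds for all $\Lambda$ if and only if $N\leq2L$ or $L$ divides $N$. Moreover, for fixed $L$ and $N\geq3L$,
\begin{equation}
\liminf_{\Lambda\to\infty}T_D^*(\cL_{unif.})=N-\frac{N+L}{2L}\,M+O(M^2)\qquad\text{as }M\to0,
\label{eq:slope}
\end{equation}
which agrees with the right side of \eqref{eq:unif} to first order.
\end{cor}

\begin{proof}
The first claim follows from Theorem \ref{thm1} and from $\kappa q>0$ in \eqref{eq:strict}. The expansion is carried out in the Appendix.
\end{proof}

\section{Decentralized Coded Caching Scheme}
\label{section:scheme}

\subsection{Placement Phase}
\label{subsec:place}
We use the uniformly random placement. By the law of large numbers, with probability tending to one,
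\begin{equation*}
|W^n_{\cS}|=q^{|\cS|}p^{\Lambda-|\cS|}F+o(F)\qquad\text{for all }n\in[N],\ \cS\subseteq[\Lambda].
\end{equation*}
We work on this event, on which the scheme makes no errors. The bits of each subfile are grouped into symbols of $\mathbb{F}$, with zero padding.

A \textit{packet of length $B$} is a string of symbols in which, for every $\cS\subseteq[\Lambda]$, the number of symbols stored in exactly the caches of $\cS$ is $q^{|\cS|}p^{\Lambda-|\cS|}B+o(B)$. For a fixed integer $h$, cutting every subfile into $h$ nearly equal parts divides a file into $h$ packets of length $B=F/(\nu h)$.

\subsection{Delivery Phase}
\label{subsec:delivery}
Let $h$ be a common multiple of $\cL_1,\ldots,\cL_\Lambda$. For a requested file $n$, let $c(n)$ be the smallest $\lambda$ with $n\in\cD_\lambda$. Divide the file into $h$ packets, and assign $h/\cL_{c(n)}$ of them to each of the rounds $1,\ldots,\cL_{c(n)}$. If $n\in\cD_\lambda$, then $\cL_{c(n)}\geq\cL_\lambda$. So in any round, cache $\lambda$ wants at most
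\begin{equation*}
\sum_{n\in\cD_\lambda}\frac{h}{\cL_{c(n)}}\leq\frac{h\,|\cD_\lambda|}{\cL_\lambda}\leq h
\end{equation*}
packets. Each packet belongs to only one round, however many caches want it. A round is served by the following lemma, which is the core of the scheme.

\begin{lem}
\label{lem:round}
Fix $h\geq1$ and $\epsilon>0$. Suppose that there are $P$ packets of length $B$, each wanted by some cache, and that no cache wants more than $h$ of them. For all large $B$, there is a linear code with
\begin{equation}
(1+\epsilon)\,hB\,\frac{p}{q}\left(1-p^{P/h}\right)+O(1)
\label{eq:round}
\end{equation}
symbols from which every cache decodes the packets that it wants, whatever their values.
\end{lem}

We now describe the code. Decodability is proved in Section \ref{subsec:decode}, and the length is computed in Section \ref{subsec:time}.

\textit{Virtual users.} Let $\cV=[\Lambda]\times\mathbb{Z}_h$ and $V=\Lambda h$. The virtual user $(\lambda,a)$ belongs to cache $\lambda$. Give each packet wanted by cache $\lambda$ to exactly one of its virtual users, with different packets going to different virtual users. These virtual users are active, and $\pi(v)$ is the packet given to $v$. For $\cA\subseteq\cV$, let $\cA_\lambda$ be the set of members of $\cA$ that belong to cache $\lambda$, and let $\supp\cA=\{\lambda:\cA_\lambda\neq\emptyset\}$.

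\textit{Blocks.} Put $x=p^{1/h}$. For each size $b\in[V]$ and each shift $s\in\mathbb{Z}_h$, create
\begin{equation}
\beta_b=\left\lceil(1+\epsilon)\,B\,\frac{p}{q}\,(1-x)^b\,x^{V-b}\right\rceil
\label{eq:beta}
\end{equation}
blocks. In a block with shift $s$, the virtual users of each cache are ordered as
\begin{equation*}
(\lambda,s)\prec(\lambda,s+1)\prec\cdots\prec(\lambda,s+h-1).
\end{equation*}
Each block of size $b$ has its own \textit{virtual symbols} $w_{n,\cA}$, one for every packet $n$ and every $\cA\subseteq\cV$ of size $b-1$. The block is omitted from the notation.

\textit{Targets.} The symbol $w_{n,\cA}$ is a \textit{target} of cache $\lambda$ if that cache has a virtual user $v$ with $\pi(v)=n$, and $v$ strictly precedes every member of $\cA_\lambda$. The latter condition implies $v\notin\cA$, and it holds trivially when $\cA_\lambda$ is empty.

\textit{Precoding.} The value of $w_{n,\cA}$ is a linear combination of the symbols of packet $n$, subject to one rule:
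\begin{quote}
(R) If $\lambda\in\supp\cA$ and $w_{n,\cA}$ is not a target of cache $\lambda$, then $w_{n,\cA}$ involves only symbols stored in cache $\lambda$.
\end{quote}
The coefficients are chosen in Lemma \ref{lem:precode} below. Precoding is performed by the server during delivery, so the cache contents remain uncoded.

\begin{algorithm}[h]
\caption{Delivery phase}
\begin{algorithmic}[1]
\For{each round $j\in[\cL_1]$}
\State Assign the $P$ packets of the round to virtual users, and precode them.
\For{each $b\in[V]$, each $s\in\mathbb{Z}_h$, and each of the $\beta_b$ blocks}
\State Form the vector $(X_{\cB})_{|\cB|=b}$ in \eqref{eq:X}.
\State Transmit its $\binom{V}{b}-\binom{V-P}{b}$ coordinates in a basis of the subspace of Lemma \ref{lem:yma}.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Decoding Procedure}
\label{subsec:decode}
Every cache can reconstruct all the messages $X_{\cB}$. It first recovers its targets and then inverts the precoder.

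\begin{lem}
\label{lem:targets}
Under rule (R), every cache can compute all its targets.
\end{lem}

\begin{proof}
Fix a cache $\lambda$ and a block. We recover the targets $w_{n,\cA}$ in decreasing order of $|\cA_\lambda|$. Let $v$ be the virtual user of $\lambda$ with $\pi(v)=n$, and put $\cB=\cA\cup\{v\}$. Then
\begin{equation*}
X_{\cB}=w_{n,\cA}+\sum_{v'\in\cA,\ v'\text{ active}}w_{\pi(v'),\,\cB\setminus\{v'\}}.
\end{equation*}
Each set $\cB\setminus\{v'\}$ contains $v$, so its support contains $\lambda$. By (R), the cache can compute from its own content every term of the sum that is not one of its targets.

If $v'$ belongs to cache $\lambda$, its term is not a target. Indeed, $v'$ is the only virtual user of $\lambda$ with packet $\pi(v')$, and it does not precede $v\in\cB\setminus\{v'\}$. If $v'$ belongs to another cache, then $|(\cB\setminus\{v'\})_\lambda|=|\cA_\lambda|+1$. So its term, if it is a target, has already been recovered. The cache can therefore cancel the whole sum.
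\end{proof}

\begin{lem}
\label{lem:precode}
For all large $B$, packet $n$ can be precoded in accordance with (R) so that each cache wanting it can recover it from its targets and its stored symbols.
\end{lem}

\begin{proof}
Let cache $\lambda$ want packet $n$ through its virtual user $v$, and fix $\cS\subseteq[\Lambda]\setminus\{\lambda\}$. Over all blocks, we count the targets $w_{n,\cA}$ of $\lambda$ for which
\begin{equation}
(\supp\cA)\setminus\{\lambda\}=\cS.
\label{eq:class}
\end{equation}
Within a block of size $b$, the map $\cA\mapsto\cB=\cA\cup\{v\}$ is a bijection from these targets to the $b$-sets $\cB$ such that $v$ is the first member of $\cB_\lambda$ and $(\supp\cB)\setminus\{\lambda\}=\cS$.

The factor $(1-x)^{|\cB|}x^{V-|\cB|}$ in \eqref{eq:beta} is the probability of obtaining $\cB$ when every virtual user is included independently with probability $1-x$. In that experiment, each cache is absent from the support with probability $x^h=p$, independently of the others. If $i$ virtual users precede $v$, then $v$ is the first member of $\cB_\lambda$ with probability $x^i(1-x)$. As the shift varies, $i$ takes each value in $\{0,\ldots,h-1\}$ once. Since $\sum_{i=0}^{h-1}x^i(1-x)=q$, the number of targets satisfying \eqref{eq:class} is at least
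\begin{equation*}
(1+\epsilon)\,B\,\frac{p}{q}\cdot q\cdot q^{|\cS|}p^{\Lambda-1-|\cS|}=(1+\epsilon)\,B\,q^{|\cS|}p^{\Lambda-|\cS|}.
\end{equation*}
For large $B$, this exceeds the number of symbols of packet $n$ stored in exactly the caches of $\cS$. Rule (R) allows each of those symbols to appear in each of these targets, because only caches in $\cS$ can impose a restriction on them.

Different sets $\cS$ give disjoint sets of targets. Hence all the symbols of packet $n$ that cache $\lambda$ lacks can be matched to distinct targets of $\lambda$ through free entries of the precoding matrix. This specifies one square submatrix for each cache that wants packet $n$. By Lemma \ref{lem:generic}, one choice of coefficients makes all of them invertible. Each cache subtracts the contribution of its stored symbols from the matched targets and solves for the remaining symbols.
\end{proof}

\subsection{Delivery Time Calculation}
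\label{subsec:time}
By \eqref{eq:beta} and the binomial theorem, the number of symbols sent in a round is
\begin{equation*}
h\sum_{b=1}^{V}\beta_b\left[\binom{V}{b}-\binom{V-P}{b}\right]=(1+\epsilon)\,hB\,\frac{p}{q}\left(1-x^{P}\right)+O(1).
\end{equation*}
This is \eqref{eq:round}, and the proof of Lemma \ref{lem:round} is complete.

It remains to add up the rounds. Let $n_i$ be the number of requested files with $c(n)=i$. Then $n_i\leq\cL_i$ and $\sum_in_i\leq N$. Put $Y_i=\sum_{k=1}^{i}n_k/\cL_k$, with $Y_0=0$. A round $j$ with $\cL_{i+1}<j\leq\cL_i$ has $P=hY_i$ packets, and $hB$ symbols make up one file. Letting $F\to\infty$ and then $\epsilon\to0$, we obtain the delivery time
\begin{equation}
T=\frac{p}{q}\sum_{i=1}^{\Lambda}(\cL_i-\cL_{i+1})\left(1-p^{Y_i}\right)=\frac{p}{q}\sum_{i=1}^{\Lambda}\cL_i\left(p^{Y_{i-1}}-p^{Y_i}\right).
\label{eq:demand}
\end{equation}

To find the worst case, let $Y(z)$ be the continuous function with $Y(0)=0$ that has slopes $1/\cL_1,1/\cL_2,\ldots$ on consecutive intervals of lengths $n_1,n_2,\ldots$. Then \eqref{eq:demand} can be written as
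\begin{equation*}
T=\frac{p\ln(1/p)}{q}\int_0^{n_1+\cdots+n_\Lambda}p^{Y(z)}\,dz.
\end{equation*}
Since $n_1+\cdots+n_{i-1}\leq K_{i-1}$, the slope of $Y$ at a point $z\in(K_{i-1},K_i)$ is at least $1/\cL_i$. The choice $n_i=\ell_i$ attains these smallest slopes and also gives the longest range of integration, so it maximizes $T$. For $N<K$, this choice has $Y_i=i$ for $i\leq m$ and $Y_i=m+\theta$ for $i>m$. Substitution in \eqref{eq:demand} gives $\Tu(\cL)$, which proves part 2 of Theorem \ref{thm1}.

\subsection{For Small and Large Libraries}
\label{subsec:ranges}

\textit{Case (b): $N\leq\cL_1+\cL_2$.} We adapt the two-step delivery of \cite{wtp2}. All sizes below are in units of files and hold up to $o(1)$.

For each requested file, put two of its symbols in the same class if they are stored in the same caches among those that do \textit{not} want the file. A cache that wants the file lacks a fraction $p$ of each class. By plain multicast, the class can be replaced by linear combinations of $p$ times its size, from which every such cache recovers the class. The compressed file has size $p$. A cache that does not want the file stores whole classes of total size $q$. It can compute their compressed versions, so it lacks at most $p^2$ of the compressed file.

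Of all the compressed files together, cache $\lambda$ therefore lacks at most
\begin{equation*}
p\,|\cD_\lambda|+p^2\,(N-|\cD_\lambda|)\leq p\,\ell_1+p^2(N-\ell_1)=\Tl(\cL),
\end{equation*}
where we used $|\cD_\lambda|\leq\ell_1$ and $N=\ell_1+\ell_2$. A second plain multicast of this length gives every cache all the compressed files.

\textit{Case (c): $N\geq K-\cL_\Lambda$.} Here rounds with one request per cache, as in \cite{karat,pr}, suffice if they are scheduled suitably. Let $N'=\min\{N,K\}$. Partition the users into exactly $N'$ nonempty groups such that the members of a group request the same file. Treat the files of different groups as different packets, even when they coincide.

At most $K-N'\leq\cL_\Lambda$ groups have more than one member. Assign these groups to distinct rounds in $[\cL_\Lambda]$. If cache $\lambda$ has users in $k$ of them, it has at most $\cL_\lambda-k$ users in singleton groups. Assign those to distinct rounds of $[\cL_\lambda]$ that the $k$ groups do not occupy. Every cache now wants at most one packet per round, and cache $\lambda$ takes part only in rounds $j\leq\cL_\lambda$.

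By Lemma \ref{lem:round} with $h=1$, a round with $P$ groups takes time $p+\cdots+p^P$. Let $a_i$ be the number of rounds with at least $i$ groups. Such a round involves at least $i$ caches, so its index is at most $\cL_i$. Thus $a_i\leq\cL_i$ and $\sum_ia_i=N'$. The total time is $\sum_ia_ip^i\leq\sum_i\ell_ip^i=\Tl(\cL)$.

\section{Converse}
\label{section:converse}

Fix a demand, a code with at most $TF$ bits, and a realization of the placement. For a set $\cI$ of bit positions of the library, define
\begin{equation*}
f(\cI)=\frac1F\,H(X\mid W_{\cI^c}),
\end{equation*}
where $W_{\cI^c}$ denotes the library bits outside $\cI$. The function $f$ is nondecreasing, and $0\leq f(\cI)\leq\min\{T,|\cI|/F\}$. It is submodular, because $Ff(\cI)=H(X,W_{\cI^c})-|\cI^c|$.

Suppose that $\cI$ and $\cJ$ are disjoint sets of positions not stored in cache $\lambda$, and that $\cJ$ lies within the files of $\cD_\lambda$. The bits outside $\cI\cup\cJ$ include the content of that cache, so Fano's inequality gives
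\begin{equation}
f(\cI\cup\cJ)-f(\cI)=\frac1F\,I\big(X;W_{\cJ}\mid W_{(\cI\cup\cJ)^c}\big)\geq\frac{|\cJ|}{F}-\delta.
\label{eq:fano}
\end{equation}
Here $\delta=1/F+NP_e$, and $P_e$ is the error probability given the placement. For an achievable $T$, we have $\mathbb{E}[\delta]\to0$ as $F\to\infty$.

\subsection{The Acyclic Bound}
\label{subsec:acyclic}
This argument combines the acyclic set used in \cite{wtp,pue,pr} with the averaging used in \cite{yma}. Take any decentralized uncoded placement, and let $p_z$ be the probability that a given cache does not store position $z$. The average of $p_z$ over the $NF$ positions is at least $p$.

Choose disjoint sets $E_1,\ldots,E_\Lambda$ of files with $|E_i|=\ell_i$, and a demand with $E_i\subseteq\cD_i$ for all $i$. Let $\cJ_i$ be the set of positions in the files of $E_i$ that none of the caches $1,\ldots,i$ stores. Apply \eqref{eq:fano} to cache $i$ with $\cJ=\cJ_i$ and $\cI=\bigcup_{k>i}\cJ_k$. Summing over $i$ and taking expectations yields
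\begin{equation*}
T\geq\frac1F\sum_{i=1}^{\Lambda}\ \sum_{z\text{ in the files of }E_i}p_z^{\,i}-o(1).
\end{equation*}
Now average over all choices of $(E_i)$. By Jensen's inequality,
\begin{equation*}
T\geq\sum_{i=1}^{\Lambda}\frac{\ell_i}{NF}\sum_zp_z^{\,i}-o(1)\geq\sum_{i=1}^{\Lambda}\ell_i\,p^i-o(1).
\end{equation*}
This proves part 1 of Theorem \ref{thm1}.

\subsection{A Stronger Bound for Many Caches}
\label{subsec:strict}
We prove Theorem \ref{thm2} in three steps.

\textit{Step 1: A symmetric limit.} Let $J=\lfloor\Lambda/\binom{N}{L}\rfloor$. Set aside $J\binom{N}{L}$ caches, and take a demand in which each $L$-subset of $[N]$ is wanted by exactly $J$ of them. Pick one of these caches, $\lambda$, uniformly at random. Then pick a uniformly random permutation $\tau$ of $[N]$ subject to $\tau([L])=\cD_\lambda$. Note that $\tau$ by itself is uniform over all permutations.

Introduce $2N$ formal elements. The element $\sw_n$ stands for all the positions of file $\tau(n)$, and $\su_n$ stands for those among them that cache $\lambda$ does not store. We write $\sw_A=\{\sw_n:n\in A\}$, and similarly $\su_A$. For a collection of elements, let $g$ be the expected value of $f$ on the union of the corresponding positions. The expectation is over $\lambda$, $\tau$ and the placement.

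The function $g$ is specified by finitely many numbers in $[0,N]$. Use codes with $T\leq T_D^*(\cL_{unif.})+1/\Lambda$, and pass to a subsequential limit as $F\to\infty$. Then pass to a subsequential limit along values $\Lambda\to\infty$ that attain $T_\infty$. From now on, $g$ denotes this limit.

The limit is nondecreasing and submodular, vanishes on the empty set, and is invariant under permutations of $[N]$ that preserve $[L]$. Adding $\su_n$ to a collection containing $\sw_n$ does not change its value. We write $g(\mathsf{a}\mid\mathsf{b})=g(\mathsf{a},\mathsf{b})-g(\mathsf{b})$. By symmetry, we may define
\begin{equation*}
R(|A|)=g(\sw_A)\quad\text{for }A\subseteq[N],\qquad U(|A|)=g(\su_A)\quad\text{for }A\subseteq[N]\setminus[L].
\end{equation*}
The increments $\rho_j=R(j)-R(j-1)$ are nonincreasing, and $R(N)\leq T_\infty$. For $A\subseteq[N]\setminus[L]$ of size $j$, inequality \eqref{eq:fano} gives
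\begin{equation}
R(j+L)\geq g(\su_{[L]\cup A})\geq Lp+U(j).
\label{eq:rec}
\end{equation}
We claim that also
\begin{equation}
U(j)\geq p\,R(j),\qquad0\leq j\leq N-L.
\label{eq:shearer}
\end{equation}

To see this, return to finite $F$ and $J$. Fix an $L$-set of files and $j$ files outside it, and let $\cI$ be the set of positions of the latter. Let $\cI_1,\ldots,\cI_J\subseteq\cI$ be the positions missing from each of the $J$ caches that want the $L$-set. Let $\cJ_k$ be the set of positions lying in at least $k$ of the sets $\cI_t$. Replacing two incomparable sets by their union and intersection does not increase the sum of their $f$-values. Repeating this turns the family $(\cI_t)$ into the chain $(\cJ_k)$. So, for large $J$ and $k_0=\lfloor pJ-J^{2/3}\rfloor$,
\begin{equation*}
\frac1J\sum_{t=1}^{J}f(\cI_t)\geq\frac1J\sum_{k=1}^{J}f(\cJ_k)\geq\frac{k_0}{J}\,f(\cJ_{k_0})\geq\frac{k_0}{J}\left(f(\cI)-\frac{|\cI\setminus\cJ_{k_0}|}{F}\right).
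\end{equation*}
A given position is missing from each cache independently with probability at least $p$. Chebyshev's inequality gives $\mathbb{E}|\cI\setminus\cJ_{k_0}|\leq NFJ^{-1/3}$. Averaging over the placement and the chosen files, and passing to the limit, proves \eqref{eq:shearer}.

Put $G_i=L(p+\cdots+p^i)$, so that $G_{i+1}=Lp+pG_i$. From \eqref{eq:rec} and \eqref{eq:shearer},
\begin{equation}
R(iL)\geq G_i\quad(i\leq m),\qquad U(iL)\geq p\,G_i\quad(i\leq m-1).
\label{eq:G}
\end{equation}

\textit{Step 2: An exchange inequality.} Fix $c\in[N]\setminus[L]$. For $A\subseteq[N]\setminus\{c\}$, define
\begin{equation*}
\varphi(A)=g(\sw_c\mid\su_c,\sw_A).
\end{equation*}
This function is nonincreasing in $A$, and
\begin{equation}
\rho_{|A|+1}=g(\sw_c\mid\sw_A)=g(\su_c\mid\sw_A)+\varphi(A).
\label{eq:split}
\end{equation}
For $1\leq a\leq N-L$, let $\psi_a$ be the value of $\varphi$ on sets of size $a-1$ that avoid $[L]$. For $L<b\leq N$, let $\chi_b$ be its value on sets of size $b-1$ that contain $[L]$. By symmetry, these values depend on neither the set nor $c$. Both sequences are nonincreasing. Put $\Delta(j)=R(j)-U(j)$.

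\begin{lem}
\label{lem:exchange}
For $a$ and $b$ in the above ranges,
\begin{align}
\psi_a&\geq\Delta(a)-\Delta(a-1),\label{eq:psi}\\
(b-L)\,\chi_b&\leq R(b)-Lp-U(b-L).\label{eq:chi}
\end{align}
If in addition $L<a<b\leq a+L$, then
\begin{equation}
\rho_a-\rho_b\geq\frac{b-a}{L}\,(\psi_a-\chi_b).
\label{eq:exchange}
\end{equation}
\end{lem}

\begin{proof}
If $A$ avoids $[L]$ and has size $a-1$, then $g(\su_c\mid\sw_A)\leq g(\su_c\mid\su_A)=U(a)-U(a-1)$. Together with \eqref{eq:split}, this gives \eqref{eq:psi}.

Next, let $A\supseteq[L]$ have size $b$. The chain rule and submodularity give
\begin{equation*}
R(b)-g(\su_A)=g(\sw_A\mid\su_A)\geq\sum_{n\in A\setminus[L]}g(\sw_n\mid\su_n,\sw_{A\setminus\{n\}})=(b-L)\,\chi_b.
\end{equation*}
Now \eqref{eq:chi} follows from \eqref{eq:rec}.

For \eqref{eq:exchange}, put $\gamma_t=\rho_t-\rho_{t+1}\geq0$. Both terms on the right of \eqref{eq:split} are nonincreasing in $A$. Hence adding one element to a set of size $t-1$ lowers $\varphi$ by at most $\gamma_t$. Choose $s\in\{a,\ldots,b-1\}$ with the smallest $\gamma_s$, so that $\gamma_s\leq(\rho_a-\rho_b)/(b-a)$.

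Start from a set of size $a-1\geq L$ that avoids $[L]\cup\{c\}$, and insert the elements of $[L]$ one at a time. On each of the first $L-(b-a)$ occasions on which the size reaches $s$, delete one of the original elements. A deletion does not lower $\varphi$. The final set contains $[L]$ and has size $b-1$. There is one insertion from size $t-1$ to size $t$ for each $t\in\{a,\ldots,b-1\}$, and there are $L-(b-a)$ further insertions with $t=s$. Therefore
\begin{equation*}
\psi_a-\chi_b\leq(\rho_a-\rho_b)+\big(L-(b-a)\big)\gamma_s\leq\frac{L}{b-a}\,(\rho_a-\rho_b).\qedhere
\end{equation*}
\end{proof}

\textit{Step 3: Summation.} Let $i=1$ if $m=2$, and $i=2$ if $m\geq3$. Put $n=(i+\theta)L$, which is an integer not exceeding $N-L$, and put $\eta=(1-\theta)/2$. Sum \eqref{eq:exchange} over all pairs with $iL<a\leq n<b\leq(i+1)L$. The left side becomes
\begin{equation*}
L\big[R(n)-(1-\theta)R(iL)-\theta R((i+1)L)\big].
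\end{equation*}
There are $\theta(1-\theta)L^2$ pairs, and the mean of $b-a$ is $L/2$. So the weights $(b-a)/L$ add up to $\eta\theta L^2$. Both $\psi_a$ and its total weight are nonincreasing in $a$. By Chebyshev's sum inequality, the weighted mean of the $\psi_a$ is at least their plain mean, which by \eqref{eq:psi} is at least $(\Delta(n)-\Delta(iL))/(\theta L)$. Since $\chi_b\leq\chi_n$, we obtain
\begin{equation}
R(n)-(1-\theta)R(iL)-\theta R((i+1)L)\geq\eta\big[\Delta(n)-\Delta(iL)-\theta L\chi_n\big].
\label{eq:sum}
\end{equation}

Suppose first that $i=2$. By \eqref{eq:chi} and \eqref{eq:G}, $L\chi_n\leq L\chi_{2L}\leq R(2L)-G_2$. Substituting in \eqref{eq:sum} and using \eqref{eq:G} again,
\begin{align*}
(1-\eta)R(n)+\eta U(n)&\geq\eta(1-\theta)R(2L)+\theta R(3L)+\eta U(2L)+\eta\theta G_2\\
&\geq(1-\eta q)\,G_2+\theta Lp^3.
\end{align*}
By \eqref{eq:shearer}, the left side is at most $(1-\eta q)U(n)/p$. In this case $\kappa=\eta$.

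Suppose next that $i=1$. Concavity of $R$ gives $U(\theta L)\geq pR(\theta L)\geq p\,\theta R(L)\geq\theta Lp^2$. So \eqref{eq:chi} yields $\theta L\chi_n\leq R(n)-G_1-\theta Lp^2$. Substituting in \eqref{eq:sum},
\begin{align*}
R(n)+\eta U(n)&\geq\eta R(L)+\theta R(2L)+\eta U(L)+\eta G_1+\eta\theta Lp^2\\
&\geq(1+\eta p)\,G_1+(1+\eta)\,\theta Lp^2.
\end{align*}
By \eqref{eq:shearer}, the left side is at most $(1+\eta p)U(n)/p$. In this case $(1+\eta p)/(1+\eta)=1-\kappa q$.

In both cases, we have shown that $U(n)/p\geq G_i+\theta Lp^{i+1}/(1-\kappa q)$. By \eqref{eq:rec},
\begin{equation*}
R(n+L)\geq G_{i+1}+\frac{\theta Lp^{i+2}}{1-\kappa q}.
\end{equation*}
Finally, apply $R(j+L)\geq Lp+pR(j)$ a further $m-1-i$ times. This gives $R(N)\geq G_m+\theta Lp^{m+1}/(1-\kappa q)$, and Theorem \ref{thm2} follows.

\section{Examples}
\label{section:ex}

\noindent\textit{Example 1: $N=6$, $M=2$, $\Lambda=15$ and $\cL=(2,\ldots,2)$.}

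Here $p=2/3$, and Corollary \ref{cor:unif} gives
\begin{equation*}
T_D^*(\cL)=2(p+p^2+p^3)=76/27\approx2.815.
\end{equation*}

To see the role of the targets, take $h=2$ and a block of size $b=2$. Let a cache have virtual users $v\prec v'$ that want packets $n$ and $n'$. One of the messages is
\begin{equation*}
X_{\{v,v'\}}=w_{n,\{v'\}}+w_{n',\{v\}}.
\end{equation*}
If the cache held everything that its two virtual users would hold in the scheme of \cite{man}, this message would tell it nothing. In our scheme $w_{n,\{v'\}}$ is a target, and may be any combination of the symbols of packet $n$. The cache learns it from this message. It can then cancel it from $X_{\{v',z\}}=w_{n',\{z\}}+w_{n,\{v'\}}$, for any virtual user $z$ of another cache with $\pi(z)=n$.

\textit{Comparison:} Expression \eqref{eq:pr} is about $3.991$, and plain multicast of the library takes time $Np=4$. With $N_e$ distinct requests overall and $N_e(j)$ in round $j$, the time in \cite[Theorem 3]{pr} simplifies to
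\begin{equation}
N_e\,p^\Lambda+\sum_j\sum_{i=1}^{N_e(j)}\left(p^i-p^\Lambda\right).
\label{eq:old}
\end{equation}
Let the $15$ caches want the $15$ different pairs of files. The files served in a round must meet every pair, so $N_e(j)\geq5$ in both rounds, however the users are ordered. Thus \eqref{eq:old} exceeds $3.46$.

More generally, take $N=mL$ and $q=1/m$ with $m\geq2$, and let $\Lambda=\binom{N}{L}$ caches want all the $L$-sets. Then $N_e(j)\geq N-L+1$ in every round, and \eqref{eq:old} is $(1-o(1))Np$ as $L\to\infty$. The optimum is $Np\,[1-(1-1/m)^m]$. For large $m$, the better of the two earlier schemes therefore loses a factor that approaches $e/(e-1)\approx1.58$.

\medskip
\noindent\textit{Example 2: $K=14$ and $\cL=(4,3,2,2,2,1)$.}

Theorem \ref{thm1} gives the exact optimum at every memory size for $N\leq7$, for $N\in\{9,11\}$ and for $N\geq13$. For instance, $T_D^*(\cL)=4p+3p^2+2p^3$ when $N=9$. For $N=8$, $10$ and $12$, the optimum is determined to within $1.6\%$, $0.8\%$ and $0.5\%$, respectively.

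\medskip
\noindent\textit{Example 3: $N=7$, $M=7/2$, two users per cache and $\Lambda\to\infty$.}

The acyclic bound is $1.8125$. Theorem \ref{thm2} and Corollary \ref{cor:unif} give $1.8214<T_\infty<1.8233$. More than four fifths of the gap between $\Tl$ and $\Tu$ is thus unavoidable in this example.

\section{Conclusion}
\label{section:end}
For shared caches with decentralized uncoded prefetching, the optimal worst-case delivery time has been determined to within $1.6\%$ for every library size and profile, and exactly in the three cases of Theorem \ref{thm1}. For the uniformly random placement and a uniform profile with sufficiently many caches, these are the only cases in which the acyclic bound is tight. The exact value outside these cases is not determined here. Our construction uses the subfile sizes of random placement, and we do not prove a counterpart for centralized placement.

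\section*{Appendix}

\subsection{Derivation of \eqref{eq:pr}}
The expression in \cite[Theorem 1]{pr} is
\begin{equation*}
\frac{p}{q}\sum_{s=1}^{\Lambda}\sum_{i=1}^{\Lambda-s+1}\cL_i\binom{\Lambda-i}{s-1}q^sp^{\Lambda-s}
=\sum_{i=1}^{\Lambda}\cL_i\,p^i\sum_{t=0}^{\Lambda-i}\binom{\Lambda-i}{t}q^tp^{\Lambda-i-t}
=\sum_{i=1}^{\Lambda}\cL_i\,p^i.
\end{equation*}

\subsection{Derivation of \eqref{eq:gap}}
If neither (b) nor (c) holds, then $\cL_1+\cL_2<N<K$, so $m\geq2$. Write $p=e^{-a}$ with $a>0$, and let $\mu=(1-p^\theta)/(1-p)\in[0,1]$. Hoeffding's lemma, applied to a Bernoulli variable of mean $\mu$, gives
\begin{equation*}
e^{-a\theta}=1-\mu+\mu e^{-a}\leq e^{-a\mu+a^2/8}.
\end{equation*}
Hence $\mu-\theta\leq a/8$, and
\begin{equation*}
\Tu(\cL)-\Tl(\cL)=(\mu-\theta)\,\cL_{m+1}p^{m+1}\leq\frac{a}{8}\,\cL_{m+1}p^{m+1}.
\end{equation*}
On the other hand, $e^y\geq ey$ for all $y$, so
\begin{equation*}
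\Tl(\cL)\geq\cL_{m+1}p^{m+1}\sum_{i=1}^{m}e^{ia}\geq\cL_{m+1}p^{m+1}\,\frac{e\,a\,m(m+1)}{2}.
\end{equation*}
Dividing the two estimates gives \eqref{eq:gap}, since $1/(24e)<0.016$.

\subsection{Derivation of \eqref{eq:slope}}
As $q\to0$, the right side of \eqref{eq:unif} equals $N-\frac{N(N+L)}{2L}q+O(q^2)$, and $Nq=M$. If $L$ divides $N$, then \eqref{eq:unif} is an equality for large $\Lambda$. Otherwise $m\geq3$ and $0<\theta<1$. The bounds \eqref{eq:ub} and \eqref{eq:strict} then differ only in the coefficient of $Lp^{m+1}$. The two coefficients are
\begin{equation*}
\frac{1-(1-q)^\theta}{q}\qquad\text{and}\qquad\frac{\theta}{1-(1-\theta)q/2},
\end{equation*}
and both equal $\theta+\frac{\theta(1-\theta)}{2}q+O(q^2)$.

\end{document}
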